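\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vphi}{\boldsymbol{\varphi}}
\newcommand{\vz}{\boldsymbol{0}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\title{Polynomial Linear System Solving with Random Errors:\\
a short proof, one error at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

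\begin{document}
\maketitle

\begin{abstract}
Polynomial linear system solving with errors (PLSwE) is the task of recovering
the solution of a nonsingular $n\times n$ system over $\Fq[x]$ from its
evaluations, at most $\tau$ of which are wrong. Suppose that the system is
nonsingular at every evaluation point, and that the corrupted values are
independent, uniform, and at fixed positions. Guerrini, Lebreton and Zappatore
(2021) bounded the failure probability of the key equations when the
$2\tau$ extra evaluations of the worst case are reduced to
$\tau+\ceil{\tau/n}$.

We give a short proof of their theorem under the same hypotheses, with the same
number of evaluations and a slightly smaller failure bound. One interpolation
shows that each error is located unless it lies in a hyperplane determined by
the other errors, and a union bound concludes. In the same error model, the
argument also lowers the failure bound of their early termination strategy for
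a fixed error bound.
\end{abstract}

\section{Introduction}

A nonsingular polynomial linear system $A(x)\vy(x)=\vb(x)$ of size $n$ over a
finite field $\Fq$ can be solved in parallel: each of $L$ nodes solves it at
one point of $\Fq$, and the vector of rational functions $\vy(x)$ is
interpolated from their answers. When up to $\tau$ answers may be wrong, this
last step is called \emph{polynomial linear system solving with errors}
(PLSwE). One wants $L$ to be as small as possible.

In \cite{BK14,KPSW17} the problem is reduced to linear \emph{key equations} of
Welch--Berlekamp type \cite{WB86}, and arbitrary errors are corrected at the
price of $2\tau$ extra evaluations. Random errors cost less, as for Interleaved
Reed--Solomon (IRS) codes \cite{BKY03}. Building on \cite{GLZ19,GLZ20},
Guerrini, Lebreton and Zappatore \cite[Theorem~3.1]{GLZ21} proved that
$\tau+\ceil{\tau/n}$ extra evaluations suffice for uniform errors, except with
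probability at most $(D+\tau)/q$, where $D$ exceeds the degree of the
denominator of $\vy$. Their result covers both the evaluation count of rational
interpolation and the count of Cabay \cite{Cab71}, which uses the degrees of
$A$ and $\vb$. They extended it to arbitrary degree constraints in
\cite[Theorem~4.4]{GLZ21}.

The earlier proofs of such results that we know follow two methods. The first
\cite{BKY03,GLZ21,GLLZ23,BCDZ26} translates success into a rank condition on a
block Vandermonde matrix, proves that some minor is a nonzero polynomial in the
errors, and applies the Schwartz--Zippel lemma. Most of the work goes into the
nonvanishing of the minor. For this, \cite{GLZ21} partitions the error
positions into $n$ classes, builds a special error pattern for each of the two
counts, and shows that it is decoded correctly, while \cite{BCDZ26} tracks a
monomial through the expansion of a determinant. The second method comes from
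the sharper analyses of IRS codes \cite{BMS04,SSB09} and was carried over to
rational functions in \cite{AGL24,AGL25}. It bounds the expected number of
spurious solutions: one estimates the probability that each candidate is a
solution, according to its gcd with the error locator polynomial, and sums over
all candidates. This gives failure bounds that decay exponentially below the
maximal radius. They go beyond the theorem of \cite{GLZ21}, and we do not
reprove them.

\smallskip
Our contribution is a proof of Theorems~3.1 and~4.4 of \cite{GLZ21} that needs
no rank condition, no special error pattern and no enumeration of candidates.
We look at one error and cancel all the others with a row vector $\vg$ of $n$
polynomials. Each cancellation is a single linear condition on $\vg$, so a
degree below $\ceil{\tau/n}$ is enough. Counting the roots of one univariate
polynomial then shows that the remaining error is located unless $\vg$ cancels
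it too, which has probability $1/q$.

The ingredients are classical. The residual vectors at the start of the proof
and the divisibility argument at its end are those of \cite{GLZ21}, following
\cite{BK14,KPSW17}. Interpolating an auxiliary polynomial and counting roots is
the method of \cite{WB86,Sud97}; linear forms with polynomial coefficients,
stripped of a common factor, are used in list decoding \cite{GW13}. Separating
one random erroneous point from all the others is close in spirit to the work
of Coppersmith and Sudan \cite{CS03}, who analyze a different decoder with a
different radius. What appears to be new is the use of $\vg$ to analyze the key
equations.

\smallskip
Section~\ref{sec:PLSwE} fixes the setting and recalls the statement of
\cite{GLZ21}. Section~\ref{sec:proof} contains the proof.
Section~\ref{sec:ET}, on which the proof does not depend, applies the same idea
to early termination.

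\section{Polynomial Linear System Solving with Errors}\label{sec:PLSwE}

We keep the notation of \cite{GLZ21}. The degree of a vector or matrix of
polynomials is the largest degree of an entry, with $\deg(0)=-\infty$. Let
$A\in\Fq[x]^{n\times n}$ be nonsingular and $\vb\in\Fq[x]^{n\times1}$. Write
\[
  A^{-1}\vb=\vv/d,\qquad \gcd(v_1,\dots,v_n,d)=1,\qquad d \text{ monic},
\]
and let $N,D\ge1$ satisfy $\deg(\vv)<N$ and $\deg(d)<D$.

\subsection{Evaluations and error model}\label{sec:model}

Let $\alpha_1,\dots,\alpha_L\in\Fq$ be distinct. As throughout \cite{GLZ21},
every $A(\alpha_j)$ is assumed invertible. Since $d$ divides $\det(A)$ by
Cramer's rule, $d(\alpha_j)\ne0$ for all $j$.

Fix an integer $\tau\ge0$ and a set $E\subseteq\{1,\dots,L\}$ with
$|E|\le\tau$. The received matrix $Y\in\Fq^{n\times L}$ has columns $\vy_j$,
where
\begin{itemize}
\item the $\vy_j$ for $j\in E$ are independent and uniform in
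  $\Fq^{n\times1}$;
\item $\vy_j=\vv(\alpha_j)/d(\alpha_j)$ for $j\notin E$.
\end{itemize}
The \emph{error locator polynomial} is $\Lambda:=\prod_{j\in E}(x-\alpha_j)$.
It is coprime to $d$.

\subsection{Key equations and previous results}\label{sec:key}

For $\nu,\vartheta\ge1$, let $\Sol_{Y,\nu,\vartheta}$ be the $\Fq$-vector space
of pairs $(\vphi,\psi)\in\Fq[x]^{n\times1}\times\Fq[x]$ that solve the
\emph{key equations}
\begin{equation}\label{eq:key}
  \vphi(\alpha_j)=\psi(\alpha_j)\,\vy_j\quad(1\le j\le L),\qquad
  \deg(\vphi)<\nu,\qquad \deg(\psi)<\vartheta .
\end{equation}
A polynomial multiple $(R\Lambda\vv,R\Lambda d)$ satisfies the $L$ equalities,
because $\Lambda$ vanishes wherever $\vy_j$ may be wrong. It satisfies the
degree constraints exactly when $\deg(R)$ is less than
\[
  \delta_{\nu,\vartheta}:=\min\{\nu-\deg(\vv),\ \vartheta-\deg(d)\}-|E| .
\]
We want these to be the only solutions:
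\begin{equation}\label{eq:goal}
  \Sol_{Y,\nu,\vartheta}
  =\langle x^i\Lambda\vv,\ x^i\Lambda d\rangle_{0\le i<\delta_{\nu,\vartheta}},
\end{equation}
where the span is zero if $\delta_{\nu,\vartheta}\le0$. When \eqref{eq:goal}
holds, any nonzero solution gives $\vphi/\psi=\vv/d$. The number of evaluations
is expressed with
\begin{equation}\label{eq:LL}
  \LL(\nu,\vartheta):=\min\bigl\{\max\{D-1+\nu,\ N-1+\vartheta\},\
  \max\{\deg(A)+\nu,\ \deg(\vb)+\vartheta\}\bigr\}.
\end{equation}

Theorem~4.4 of \cite{GLZ21} states that if
$L\ge\LL(\nu,\vartheta)+\ceil{\tau/n}$, then \eqref{eq:goal} holds with
probability at least $1-\vartheta/q$. Theorem~3.1 of \cite{GLZ21} is the case
$(\nu,\vartheta)=(N+\tau,D+\tau)$. There the probability is at least
$1-(D+\tau)/q$, and the condition reads
\[
  L\ge\min\bigl\{N+D-1,\ \max\{\deg(A)+N,\ \deg(\vb)+D\}\bigr\}
  +\tau+\ceil{\frac{\tau}{n}} .
\]

\section{New proof of the bound for PLSwE}\label{sec:proof}

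We prove the general statement directly, with $\min\{\vartheta,|E|\}$ in place
of $\vartheta$ in the failure bound.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, let $\nu,\vartheta\ge1$ and
$L\ge\LL(\nu,\vartheta)+\ceil{\tau/n}$. Then
\[
  \Sol_{Y,\nu,\vartheta}
  =\langle x^i\Lambda\vv,\ x^i\Lambda d\rangle_{0\le i<\delta_{\nu,\vartheta}}
\]
with probability at least $1-\min\{\vartheta,|E|\}/q$.
\end{theorem}

\begin{proof}
Put $K:=\LL(\nu,\vartheta)$ and $r:=\ceil{\tau/n}$, so that $L\ge K+r$ and
$|E|\le nr$. By Section~\ref{sec:key}, it suffices to show that, with the
stated probability, every solution is a multiple of $(\Lambda\vv,\Lambda d)$.

\smallskip
1) \emph{Residuals.} Let $(B,\vc):=(dI_n,\vv)$ if the first term of
\eqref{eq:LL} attains the minimum, and $(B,\vc):=(A,\vb)$ otherwise. Either way
$B\vv=d\vc$ and every $B(\alpha_k)$ is invertible. So the vectors
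$\vu_k:=B(\alpha_k)\vy_k-\vc(\alpha_k)$ are zero for $k\notin E$, and are
independent and uniform for $k\in E$. For any solution $(\vphi,\psi)$, by
\eqref{eq:key} and \eqref{eq:LL}, the \emph{residual} $\vp:=B\vphi-\psi\vc$
satisfies
\begin{equation}\label{eq:res}
  \deg(\vp)<K,\qquad \vp(\alpha_k)=\psi(\alpha_k)\,\vu_k\quad(1\le k\le L).
\end{equation}

\smallskip
2) \emph{One error.} Fix $j\in E$ and condition on all the $\vu_k$ with
$k\ne j$. We look for a row vector $\vg\in\Fq[x]^{1\times n}$ such that
\begin{equation}\label{eq:g}
  \deg(\vg)<r,\qquad \vg(\alpha_k)\,\vu_k=0\quad(k\in E\setminus\{j\}).
\end{equation}
These are $|E|-1<nr$ homogeneous linear equations in $nr$ coefficients, so a
nonzero $\vg$ exists. Fix one of least degree. Then $\vg(\alpha_j)\ne\vz$,
since otherwise $\vg/(x-\alpha_j)$ would also satisfy \eqref{eq:g}. As $\vg$
does not depend on $\vu_j$, we have $\vg(\alpha_j)\vu_j\ne0$ with probability
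$1-1/q$.

Now take any solution, with residual $\vp$. The scalar polynomial $\vg\vp$ has
degree at most $(r-1)+(K-1)\le L-2$. By \eqref{eq:res} and \eqref{eq:g}, it
vanishes at the $L-1$ points $\alpha_k$ with $k\ne j$. So it is zero, and its
value at $\alpha_j$ gives
\[
  \psi(\alpha_j)\cdot\vg(\alpha_j)\vu_j=0 .
\]
Hence, with probability at least $1-1/q$, \emph{every} solution has
$\psi(\alpha_j)=0$.

\smallskip
3) \emph{Union bound.} Fix $J\subseteq E$ with $|J|=\min\{\vartheta,|E|\}$. By
Step~2, with probability at least $1-|J|/q$, every solution has
$\psi(\alpha_j)=0$ for all $j\in J$. This extends to all $j\in E$: if $J\ne E$,
then $\psi$ has $\vartheta$ roots and is zero. By \eqref{eq:res}, $\vp$ then
vanishes at all $L\ge K$ points, so $\vp=\vz$.

Since $B(d\vphi-\psi\vv)=d\vp$ and $B$ is nonsingular, we get
$d\vphi=\psi\vv$. As $\vv/d$ is reduced, $d$ divides $\psi$. So does $\Lambda$,
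which is coprime to $d$. Thus $\psi=R\Lambda d$ for some $R\in\Fq[x]$, and
$\vphi=R\Lambda\vv$.
\end{proof}

\begin{remark}
In the model of \cite{GLZ21}, a column indexed by $E$ may be correct by chance.
Theorem~\ref{thm:main} also holds if these columns are independent and uniform
among the \emph{wrong} values. Then $\vu_j$ is uniform among nonzero vectors,
and $\vg(\alpha_j)\vu_j=0$ has probability $(q^{n-1}-1)/(q^n-1)<1/q$.
\end{remark}

Step~2 uses the randomness of a single column, so some of the other errors may
be arbitrary.

\begin{corollary}\label{cor:semi}
Keep the hypotheses of Theorem~\ref{thm:main}, except that the columns indexed
by a set $E_0\subseteq E$ hold arbitrary wrong values, fixed before the other
columns are drawn. If $|E_0|\le L-\LL(\nu,\vartheta)$, then \eqref{eq:goal}
holds with probability at least $1-|E\setminus E_0|/q$.
\end{corollary}

\begin{proof}
Apply Step~2 to each $j\in E\setminus E_0$. With the stated probability, every
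solution has $\psi(\alpha_j)=0$ for all these $j$. Its residual then vanishes
at $L-|E_0|\ge K$ points, so it is zero. For $j\in E_0$ we have $\vu_j\ne\vz$,
so \eqref{eq:res} gives $\psi(\alpha_j)=0$ as well. The last paragraph of
Step~3 concludes.
\end{proof}

\begin{remark}
IRS codes correspond to $A=I_n$, $D=1$ and $(\nu,\vartheta)=(N+\tau,1+\tau)$.
The conditions of Corollary~\ref{cor:semi} then become
$\tau\le\frac{n}{n+1}(L-N)$ and $|E_0|\le L-N-\tau$. This is the range of
semi-adversarial errors obtained by monomial tracking in
\cite[Theorem~I.13]{BCDZ26}. That theorem also gives a near-linear running
time, which we do not address.
\end{remark}

\section{Application to Early Termination}\label{sec:ET}

For a fixed error bound $\tau$, the early termination strategy of
\cite[Algorithm~2]{GLZ21}, which builds on \cite{KPSW17}, reads the evaluations
one by one. For each $L$ it tries pairs $(\nu,\vartheta)$ with
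$L=\LL(\nu,\vartheta)+\ceil{\tau/n}$, and it stops at the first nonzero
solution space. The analysis in \cite{GLZ21} adds up the failure probabilities
of all these attempts. This can be avoided: if $\vg$ cancels only the
\emph{earlier} errors, it does not depend on $L$, $\nu$ or $\vartheta$.

\begin{proposition}\label{prop:ET}
Let $Y$ and $E$ be as in Section~\ref{sec:model}, with $M$ evaluation points.
For $L\le M$, let $Y_L$ consist of the first $L$ columns of $Y$, and let
$E_L:=E\cap\{1,\dots,L\}$. With probability at least $1-2|E|/q$, equality
\eqref{eq:goal} holds for $(Y_L,E_L)$ simultaneously for all
$\nu,\vartheta\ge1$ and all $L$ with
$\LL(\nu,\vartheta)+\ceil{\tau/n}\le L\le M$.
\end{proposition}

\begin{proof}
For each of the two pairs $(B,\vc)$ of Step~1 and each $j\in E$, choose $\vg_j$
as in Step~2, imposing the equations of \eqref{eq:g} only for $k<j$. With
probability at least $1-2|E|/q$, all the $2|E|$ scalars $\vg_j(\alpha_j)\vu_j$
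are nonzero. Assume that they are.

Take $L,\nu,\vartheta$ as in the statement, the corresponding pair $(B,\vc)$,
and a solution in $\Sol_{Y_L,\nu,\vartheta}$ with residual $\vp$. Suppose that
$\psi(\alpha_j)\ne0$ for some $j\in E_L$, and take the largest such $j$. The
polynomial $\vg_j\vp$ vanishes at $\alpha_k$ for $k<j$ by the choice of
$\vg_j$, and for $j<k\le L$ because $\vp(\alpha_k)=\vz$. Its degree is at most
$L-2$, so it is zero. This contradicts
$\psi(\alpha_j)\cdot\vg_j(\alpha_j)\vu_j\ne0$. Hence $\psi(\alpha_j)=0$ for all
$j\in E_L$, and we conclude as in Step~3.
\end{proof}

\begin{remark}
Let $L^s$ be the first $L$ at which some attempt has
$\delta_{\nu,\vartheta}>0$, computed with $E_L$, and assume that $L^s$
evaluation points are available. This number does not depend on the error
values, so we may take $M=L^s$. With $t:=|E_{L^s}|$,
Proposition~\ref{prop:ET} shows that the strategy stops at $L^s$ and returns
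$\vv/d$, except with probability at most $2t/q$. The bound in
\cite[Proposition~4.6]{GLZ21} is
$2(D+t+1)(\max\{\deg(\vv),\deg(d)\}+t+1)/q$.
\end{remark}

\begin{thebibliography}{KPSW17}

\bibitem[AGL24]{AGL24}
M.~Abbondati, E.~Guerrini, and R.~Lebreton.
Decoding simultaneous rational evaluation codes.
In \emph{Proc. ISSAC}, 2024.

\bibitem[AGL25]{AGL25}
M.~Abbondati, E.~Guerrini, and R.~Lebreton.
Simultaneous rational function codes: improved analysis beyond half the minimum
distance with multiplicities and poles.
arXiv:2508.05284, 2025.

\bibitem[BCDZ26]{BCDZ26}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang.
Unique decoding of Reed--Solomon and related codes for semi-adversarial errors.
In \emph{Proc. ICALP}, 2026. Numbering as in arXiv:2504.10399.

\bibitem[BK14]{BK14}
B.~Boyer and E.~L. Kaltofen.
Numerical linear system solving with parametric entries by error correction.
In \emph{Proc. SNC}, pages 33--38, 2014.

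\bibitem[BKY03]{BKY03}
D.~Bleichenbacher, A.~Kiayias, and M.~Yung.
Decoding of interleaved Reed Solomon codes over noisy data.
In \emph{Proc. ICALP}, pages 97--108, 2003.

\bibitem[BMS04]{BMS04}
A.~Brown, L.~Minder, and A.~Shokrollahi.
Probabilistic decoding of interleaved RS-codes on the $q$-ary symmetric
channel.
In \emph{Proc. ISIT}, page 326, 2004.

\bibitem[Cab71]{Cab71}
S.~Cabay.
Exact solution of linear equations.
In \emph{Proc. SYMSAC}, 1971.

\bibitem[CS03]{CS03}
D.~Coppersmith and M.~Sudan.
Reconstructing curves in three (and higher) dimensional space from noisy data.
In \emph{Proc. STOC}, 2003.

\bibitem[GLLZ23]{GLLZ23}
E.~Guerrini, K.~Lairedj, R.~Lebreton, and I.~Zappatore.
Simultaneous rational function reconstruction with errors: handling
multiplicities and poles.
\emph{J. Symbolic Comput.}, 116, 2023.

\bibitem[GLZ19]{GLZ19}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Polynomial linear system solving with errors by simultaneous polynomial
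reconstruction of interleaved Reed--Solomon codes.
In \emph{Proc. ISIT}, pages 1542--1546, 2019.

\bibitem[GLZ20]{GLZ20}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Enhancing simultaneous rational function recovery: adaptive error correction
capability and new bounds for applications.
arXiv:2003.01793, 2020.

\bibitem[GLZ21]{GLZ21}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Polynomial linear system solving with random errors: new bounds and early
termination technique.
In \emph{Proc. ISSAC}, 2021. Numbering as in arXiv:2102.04182.

\bibitem[GW13]{GW13}
V.~Guruswami and C.~Wang.
Linear-algebraic list decoding for variants of Reed--Solomon codes.
\emph{IEEE Trans. Inform. Theory}, 59(6), 2013.

\bibitem[KPSW17]{KPSW17}
E.~L. Kaltofen, C.~Pernet, A.~Storjohann, and C.~Waddell.
Early termination in parametric linear system solving and rational function
vector recovery with error correction.
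In \emph{Proc. ISSAC}, pages 237--244, 2017.

\bibitem[SSB09]{SSB09}
G.~Schmidt, V.~R. Sidorenko, and M.~Bossert.
Collaborative decoding of interleaved Reed--Solomon codes and concatenated code
designs.
\emph{IEEE Trans. Inform. Theory}, 55(7):2991--3012, 2009.

\bibitem[Sud97]{Sud97}
M.~Sudan.
Decoding of Reed Solomon codes beyond the error-correction bound.
\emph{J. Complexity}, 13(1):180--193, 1997.

\bibitem[WB86]{WB86}
L.~R. Welch and E.~R. Berlekamp.
Error correction for algebraic block codes.
U.S. Patent 4,633,470, 1986.

\end{thebibliography}
\end{document}
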